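\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\xD}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Pd}{\Phi^\delta}
\newcommand{\bd}{\bar\delta}
\newcommand{\xs}{x_{k_*}^\delta}
\newcommand{\eps}{\varepsilon}
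\DeclareMathOperator{\dist}{dist}

\title{Strong Convergence and Optimal Rates of Nesterov's Method for Ill-Posed Problems with a Locally Convex Residual Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hubmer and Ramlau proved weak subsequential convergence of Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional. We strengthen both of their main theorems. If the functional is convex for all data near the exact data, the same iteration with the same discrepancy principle converges in norm and stops after $o(\delta^{-1})$ steps. If, in addition, the initial residual is small, it attains the rates of the linear theory under source conditions of index $\mu\le1/2$. These rates are of optimal order when the momentum parameter satisfies $\alpha\ge4\mu+2$. If only the functional with exact data is convex and the operator has $m$ bounded derivatives, a stopping rule using only the noise level yields the residual $O(\delta^{m/(m+1)})$, which is sharp. In this setting we prove norm convergence for polynomial operators such as auto-convolution, and for general operators once the radius of the projection is selected from the data.

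\medskip
\noindent\textbf{AMS:} 65J15, 65J20, 65J22
\end{abstract}

\section{Introduction}

Let $F:\mathcal D(F)\subset\X\to\Y$ be a differentiable operator between real Hilbert spaces. We want to solve the ill-posed equation
\begin{equation}\label{eq}
F(x)=y
\end{equation}
from data $\yd$ with $\norm{y-\yd}\le\delta$. Gradient descent for the \emph{residual functional}
\[
\Pd(x):=\tfrac12\norm{F(x)-\yd}^2
\]
is known as Landweber iteration. It is usually stopped by the \emph{discrepancy principle}
\begin{equation}\label{dp}
k_*:=\min\{k\ge0:\ \norm{F(x_k^\delta)-\yd}\le\tau\delta\},\qquad\tau>1 .
\end{equation}
Hanke, Neubauer and Scherzer \cite{HNS} proved its convergence under the tangential cone condition. Under a range invariance condition on $F'$ and the source condition
\begin{equation}\label{source}
\xD-x_0\in\mathcal R\big((A^*A)^\mu\big),\qquad A:=F'(\xD),\quad0<\mu\le\tfrac12,
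\end{equation}
with a small source element, they obtained the optimal error $O(\delta^{2\mu/(2\mu+1)})$ after $O(\delta^{-2/(2\mu+1)})$ steps. Here $\xD$ is the solution closest to the initial guess $x_0$.

The number of steps can be reduced by Nesterov's extrapolation \cite{Nes}. Write $\B_r$ for the closed ball of radius $r$ around $x_0$, and $P$ for the metric projection onto $\B_{2\rho}$. The method studied here is
\begin{equation}\label{nest}
\begin{aligned}
z_k^\delta&=x_k^\delta+\beta_k(x_k^\delta-x_{k-1}^\delta),&\qquad\beta_k&=\tfrac{k-1}{k+\alpha-1},\\
x_{k+1}^\delta&=P\big(z_k^\delta-\omega\nabla\Pd(z_k^\delta)\big),&x_0^\delta&=x_{-1}^\delta=x_0 .
\end{aligned}
\end{equation}
For linear operators, its convergence rates were found by Neubauer \cite{Neu} and Kindermann \cite{Kin21}. For nonlinear operators, the analyses in \cite{HR17,ZWJ,Jin} use the tangential cone condition and replace $\beta_k$ by adaptively restricted parameters. A recent rate for Anderson acceleration \cite{GLT} also assumes range invariance.

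Hubmer and Ramlau \cite{HR} analysed \eqref{nest} itself, for $\alpha>3$. Their first main result \cite[Theorem~2.13]{HR} assumes that $\Phi^0$ is convex on $\B_{6\rho}$. Its stopping rule involves bounds on $F'$ and compares the squared residual with a multiple of $k\delta$. Together with the decay $k^{-2}$, this guarantees a residual of order $\delta^{1/3}$. Their second main result \cite[Theorem~3.2]{HR} assumes that all $\Pd$ are convex, and uses \eqref{dp}. In both cases they obtain $k_*=O(\delta^{-1})$ and \emph{weak} convergence, along a subsequence unless the solution is unique.

For convex minimization with exact data, weak convergence is now also known for $\alpha=3$ \cite{JR,BFN}. Norm convergence holds for affinely constrained quadratic functionals \cite{BBGM}, but fails for general smooth convex ones \cite{BT26}. A proof of norm convergence for \eqref{nest} therefore needs more than the convexity of $\Phi^0$. We show that the least-squares structure often supplies what is missing. Our results hold for all $\alpha\ge3$.

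\begin{itemize}
\item Under the hypotheses of \cite[Theorem~2.13]{HR}, a stopping rule that needs only $\delta$ gives weak subsequential convergence. The residual is $O(\delta^{m/(m+1)})$ if $F$ has $m$ bounded derivatives (Theorem~\ref{thm1}). This order is sharp, and \eqref{dp} need not terminate (Proposition~\ref{sharp}).
\item Under the same hypotheses, convergence is strong if $F$ is a polynomial (Theorem~\ref{thmpoly}). For general $F$ we obtain strong convergence only with an outer loop over the radius of the projection (Corollary~\ref{ivanov}).
\item Under the hypotheses of \cite[Theorem~3.2]{HR}, with no change to the method or the stopping rule, convergence is strong and $k_*=o(\delta^{-1})$ (Theorem~\ref{thm2}).
\item If moreover the initial residual is small, the limit is $\xD$, and \eqref{source} gives the rates of the linear theory (Theorem~\ref{thm3}). For $\alpha\ge4\mu+2$ the error is $O(\delta^{2\mu/(2\mu+1)})$ after $O(\delta^{-1/(2\mu+1)})$ steps. The restriction $\mu\le1/2$ cannot be removed (Example~\ref{saturation}).
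\end{itemize}
We are not aware of earlier convergence rates for \eqref{nest} applied to nonlinear ill-posed problems.

\section{Convergence Analysis I}

In this section, convexity is required for exact data only.

\begin{assumption}\label{A1}
Let $\rho>0$ and $\B_{6\rho}\subset\mathcal D(F)$.
\begin{enumerate}
\item For some integer $m\ge1$, the Fr\'echet derivatives of $F$ of orders $1,\dots,m$ exist and are continuous and bounded on $\B_{6\rho}$.
\item Equation \eqref{eq} has a solution in $\B_\rho$.
\item On $\B_{6\rho}$, the functional $\Phi^0$ is convex and $\nabla\Phi^0$ is $L$-Lipschitz.
\item The parameters satisfy $\alpha\ge3$ and $0<\omega<1/L$.
\end{enumerate}
\end{assumption}

For $m=1$ this is the setting of \cite[Section~2]{HR}, including the bound on $F'$ used there, except that we allow $\alpha=3$ and do not require weak closedness. The solution set $\Sol:=\{x\in\B_{2\rho}:F(x)=y\}$ is closed and convex, and its point $\xD$ closest to $x_0$ lies in $\B_\rho$. We exclude the trivial case $x_0\in\Sol$. Since $x_k^\delta\in\B_{2\rho}$, we have $z_k^\delta\in\B_{6\rho}$, so the iteration is well defined. For fixed $k$, the iterates depend continuously on the data.

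Limits as $\delta\to0$ are uniform over all $\yd$ with $\norm{y-\yd}\le\delta$. The letter $C$ denotes constants independent of $\delta$, $\yd$ and the iteration indices. We omit the superscript $\delta$ on iterates and energies when the data are clear from the context.

\begin{definition}
Put $f:=F-y$, $\xi:=\yd-y$, and
\begin{align*}
T(u,z)&:=F(u)-F(z)-F'(z)(u-z),\\
D(u,z)&:=\Phi^0(u)-\Phi^0(z)-\spr{\nabla\Phi^0(z),u-z}\ge0 .
\end{align*}
With $t_k:=\frac{k+\alpha-1}{\alpha-1}$ and $w_k:=x_k+\frac{k-1}{\alpha-1}(x_k-x_{k-1})$, define
\begin{align*}
\E_k^\delta(u)&:=2\omega t_k(t_k-1)\Pd(x_k)+\norm{w_k-u}^2,\\
M_k^\delta(u)&:=\max\{\norm{x_k-u},\E_k^\delta(u)^{1/2}\}.
\end{align*}
\end{definition}

Note that $1\le t_k\le k+1$, that $\E_0(u)=\norm{x_0-u}^2$, and that
\begin{equation}\label{comb}
z_k=(1-t_k^{-1})x_k+t_k^{-1}w_k,\qquad x_{k+1}=(1-t_k^{-1})x_k+t_k^{-1}w_{k+1}.
\end{equation}
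We begin with the standard energy estimate \cite{BeckT,AP,HR}, arranged so that the noise enters through Taylor remainders of $F$.

\begin{lemma}\label{lemenergy}
Under Assumption~\ref{A1}, every $u\in\B_{2\rho}$ satisfies
\begin{equation}\label{step}
\begin{split}
\Pd(x_{k+1})\le{}&\Pd(u)-D(u,z_k)+\tfrac1{2\omega}\big(\norm{z_k-u}^2-\norm{x_{k+1}-u}^2\big)\\
&+\delta\big(\norm{T(x_{k+1},z_k)}+\norm{T(u,z_k)}\big)
\end{split}
\end{equation}
and
\begin{equation}\label{energy}
\begin{split}
\E_{k+1}(u)&\le2\omega t_k^2\Pd(x_{k+1})+\norm{w_{k+1}-u}^2\\
&\le\E_k(u)+2\omega t_k\big(\Pd(u)-D(u,z_k)\big)+2\omega\delta R_k,
\end{split}
\end{equation}
where $R_k:=t_k^2(\norm{T(x_{k+1},z_k)}+\norm{T(x_k,z_k)})+t_k\norm{T(u,z_k)}$. If $x_{k+1}$ is an interior point of $\B_{2\rho}$, both estimates hold for all $u\in\B_{6\rho}$.
\end{lemma}

\begin{proof}
Write $z=z_k$ and $x^+=x_{k+1}$. As $L<1/\omega$,
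\[
\Phi^0(x^+)\le\Phi^0(u)-D(u,z)+\spr{\nabla\Phi^0(z),x^+-u}+\tfrac1{2\omega}\norm{x^+-z}^2 .
\]
Since $\Pd=\Phi^0-\spr{\xi,f}+\frac12\norm\xi^2$, the same inequality holds for $\Pd$, with the same $D$, after adding $\spr{\xi,T(u,z)-T(x^+,z)}$ on the right. The characterization of $P$ gives
\[
\omega\spr{\nabla\Pd(z),x^+-u}\le\spr{z-x^+,x^+-u},
\]
with equality for every $u$ if $x^+$ is interior. Now \eqref{step} follows from
$2\spr{z-x^+,x^+-u}+\norm{x^+-z}^2=\norm{z-u}^2-\norm{x^+-u}^2$.

Multiply \eqref{step} at the point $x_k$ by $2\omega t_k(t_k-1)$, multiply it at the point $u$ by $2\omega t_k$, and add. The identity
\[
t(t-1)\norm{p-x}^2+t\norm{p-u}^2=\norm{tp-(t-1)x-u}^2+(t-1)\norm{x-u}^2,
\]
used with $t=t_k$, $x=x_k$ and $p\in\{z_k,x_{k+1}\}$, gives the second inequality of \eqref{energy} by \eqref{comb}. The first holds because $t_{k+1}(t_{k+1}-1)\le t_k^2$ for $\alpha\ge3$.
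\end{proof}

Convexity keeps the residual small along the entire segment joining a point to a solution. This allows us to bound $T$ by interpolation. We call $F$ a \emph{polynomial} if it is a finite sum of terms $F_n(x,\dots,x)$ with bounded $n$-linear maps $F_n$. In that case we also allow $m=\infty$, with $1/m=0$ and $m/(m+1)=1$.

\begin{lemma}\label{markov}
Under Assumption~\ref{A1}, $\norm{T(u,z)}\le C\norm{f(z)}^{1-1/m}$ for all $u\in\Sol$ and $z\in\B_{6\rho}$.
\end{lemma}

\begin{proof}
Let $g(s)=f(u+s(z-u))$ and $r=\norm{f(z)}$. Then $T(u,z)=g'(1)-g(1)$, and $\norm{g}\le r$ on $[0,1]$ by convexity. The cases $m=1$ and $r=0$ are clear.

Markov's inequality states that a polynomial $p$ of degree $n$ on an interval of length $h$ satisfies $\sup\norm{p'}\le2n^2h^{-1}\sup\norm p$. The vector-valued form follows from the scalar one by taking inner products. For polynomial $F$, apply it to $g$.

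For finite $m\ge2$, the Taylor polynomial of $g$ at $1$ of degree $m-1$ is bounded by $r+Ch^m$ on $[1-h,1]$. Hence $\norm{g'(1)}\le C(r+h^m)/h$ for $0<h\le1$. Choose $h=(r/\sup_{\B_{6\rho}}\norm f)^{1/m}$.
\end{proof}

\begin{proposition}\label{propmain}
Let Assumption~\ref{A1} hold and put $\eps:=\delta^{m/(m+1)}$. There are constants $c_0\in(0,1]$ and $C_0\ge1$ such that, for all $u\in\Sol$,
\begin{equation}\label{main}
\norm{x_k^\delta-u}+k\norm{F(x_k^\delta)-\yd}\le C_0\big(M_l^\delta(u)+k\eps\big),\qquad0\le l\le k\le c_0/\eps .
\end{equation}
\end{proposition}

\begin{proof}
Let $M$ be the largest of $M_l^\delta(u),\E_{l+1}(u)^{1/2},\dots,\E_k(u)^{1/2}$. By \eqref{comb}, the points $w_j$ and $x_j$ with $l\le j\le k$ lie within distance $M$ of $u$. In particular, the left side of \eqref{main} is at most $CM$.

Let $l\le j<k$. Again by \eqref{comb}, both $\norm{z_j-x_j}$ and $\norm{x_{j+1}-z_j}$ are at most $2M/t_j$. Moreover, $\norm{f(x_j)}\le CM/t_j+\delta$. This follows from the definition of $\E_j$ if $j\ge1$, and from the Lipschitz continuity of $F$ if $j=0$. Hence also $\norm{f(z_j)}\le CM/t_j+\delta$. With $\nu=\min\{m,2\}$ we have $\norm{T(x,z)}\le C\norm{x-z}^\nu$, and Lemma~\ref{markov} gives
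\[
R_j\le C\big(t_j^{2-\nu}M^\nu+t_j^{1/m}(M+t_j\delta)^{1-1/m}\big).
\]
Put $\theta:=\delta k^{1+1/m}=(k\eps)^{1+1/m}\le c_0$. Both $k\delta$ and $\delta k^{3-\nu}$ are at most $\theta$. Summing \eqref{energy} and using $\Pd(u)\le\delta^2/2$, we get
\[
M^2\le M_l^\delta(u)^2+C\big(\theta^2+\theta M^\nu+\theta(M+\theta)^{1-1/m}\big).
\]
Choose $c_0$ so small that $Cc_0\le1/4$, which takes care of $C\theta M^\nu$ if $\nu=2$. Young's inequality, applied to the remaining terms, yields
\[
M^2\le M_l^\delta(u)^2+\tfrac12M^2+C\theta^{2m/(m+1)} .
\]
Since $\theta^{m/(m+1)}=k\eps$, the claim follows.
\end{proof}

For $m=1$, an estimate of this kind is known for arbitrary bounded gradient errors \cite{SLB}. The gain for $m\ge2$ uses that the error $F'(x)^*\xi$ is itself a smooth gradient.

Estimate \eqref{main} suggests the following rule, which involves neither $m$ nor any bound on $F$.

\begin{definition}\label{rule}
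Let $\tau>1$, $0<\delta<1$ and $N:=\lceil1/(\delta\ln(1/\delta))\rceil$. If \eqref{dp} terminates within $N$ steps, let $k_*$ be its index. Otherwise, let $k_*$ minimize $\norm{F(x_k^\delta)-\yd}$ over $0\le k\le N$.
\end{definition}

\begin{theorem}\label{thm1}
Let Assumption~\ref{A1} hold with finite $m$, and let $k_*$ be given by Definition~\ref{rule}. Then
\[
\norm{F(\xs)-y}=O\big(\delta^{m/(m+1)}\big).
\]
Along any sequence $\delta\to0$, a subsequence of $\xs$ converges weakly, and all weak cluster points lie in $\Sol$. If $\Sol=\{\xD\}$, then $\xs\rightharpoonup\xD$.
\end{theorem}

\begin{proof}
For small $\delta$, the index $k=\lfloor c_0/\eps\rfloor$ lies between $1$ and $N$. Its residual is $O(\eps)$, by \eqref{main} with $l=0$. So the residual at $k_*$ is at most $\max\{\tau\delta,C\eps\}$. The other claims follow because $\B_{2\rho}$ is weakly sequentially compact and the continuous convex functional $\Phi^0$ is weakly lower semicontinuous on it.
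\end{proof}

\begin{remark}
If $m$ is known, the proof shows that $N=\lceil\delta^{-m/(m+1)}\rceil$ suffices.
\end{remark}

Selecting the radius of the ball, in the spirit of Ivanov's quasi-solutions \cite{Iva}, gives norm convergence without further hypotheses.

\begin{corollary}\label{ivanov}
Let Assumption~\ref{A1} hold and $n:=\lceil\ln(1/\delta)\rceil$. For each $r\in\{2\rho i/n:1\le i\le n\}$, perform $\lceil\delta^{-1/2}\rceil$ steps of \eqref{nest} with the projection onto $\B_r$, and let $\hat x_r$ be an iterate of least residual. If $r$ minimizes $r+\norm{F(\hat x_r)-\yd}/(n\sqrt\delta)$, then $\hat x_r\to\xD$ in norm as $\delta\to0$.
\end{corollary}

\begin{proof}
If $r\ge\norm{\xD-x_0}$, the proof of \eqref{main} for $u=\xD$ and $m=1$ applies to $\B_r$ with the same constants. Thus $\norm{F(\hat x_r)-\yd}\le C\sqrt\delta$. Comparing with the smallest such radius on the grid, we see that the selected point satisfies
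\[
\norm{\hat x_r-x_0}+\frac{\norm{F(\hat x_r)-\yd}}{n\sqrt\delta}\le\norm{\xD-x_0}+\frac Cn .
\]
Hence $F(\hat x_r)\to y$, and every weak cluster point is a solution no farther from $x_0$ than $\xD$. So $\hat x_r\rightharpoonup\xD$ and $\norm{\hat x_r-x_0}\to\norm{\xD-x_0}$, which gives norm convergence.
\end{proof}

We return to the unmodified iteration. Its strong convergence will follow from the existence of a constant $c>0$ such that
\begin{equation}\label{H}
\begin{gathered}
D(u,x)\ge c\,\Phi^0(x)\quad\text{and}\quad\Phi^0(x)\ge c\,\Phi^0(2u-x)\\
\text{for all }u\in\Sol\text{ and }x\in\B_{2\rho}\text{ with }\Phi^0(x)\le c .
\end{gathered}
\end{equation}
The first inequality is a flatness condition as in \cite{ADR}. The second is a form of Kindermann's balancing condition for gradient descent \cite{Kin17}. Comparison with a reflected iterate goes back to Bruck's theorem on even functionals \cite{Bru}; see \cite{AC} for the inertial flow. In our theorems, \eqref{H} will be derived from the other hypotheses.

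\begin{lemma}\label{exact}
Under Assumption~\ref{A1}, we have
\begin{equation}\label{strict}
\E_1^0(\xD)<\rho^2,
\end{equation}
and the projection is inactive for exact data. If \eqref{H} holds, there is $\bar x\in\Sol$ with $M_k^0(\bar x)\to0$. In particular, $x_k^0\to\bar x$ in norm.
\end{lemma}

\begin{proof}
Let $\delta=0$. On the segment from $\xD$ to $x_0$, the functional $\Phi^0$ starts with value and slope zero and ends with a positive value. It is therefore not affine there, so $D(\xD,x_0)>0$. Now \eqref{energy} gives \eqref{strict}, as well as $\E_k(\xD)<\rho^2$ for all $k\ge1$ and $\sum t_kD(\xD,z_k)<\infty$. By \eqref{comb} and $x_1=w_1$, all $x_k$ and $z_k$ are interior points of $\B_{2\rho}$. Furthermore, $\Phi^0(x_k)\to0$ and $z_k-x_k\to0$, so $\Phi^0(z_k)\to0$.

Assume \eqref{H}. Then $\sum t_k\Phi^0(z_k)<\infty$. Estimate \eqref{step} with $u=z_k$ gives $\Phi^0(x_{k+1})\le\Phi^0(z_k)$, and so $\sum k\Phi^0(x_k)<\infty$. With $v_k=\norm{x_k-x_{k-1}}$, estimate \eqref{step} with $u=x_k$ gives
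\[
t_k^2v_{k+1}^2-t_{k-1}^2v_k^2+(2t_{k-1}-1)v_k^2\le2\omega t_k^2\big(\Phi^0(x_k)-\Phi^0(x_{k+1})\big),\qquad k\ge1 .
\]
Summation by parts, as in \cite{AP}, shows that $\sum kv_k^2<\infty$. Hence there is an infinite set $K$ of indices along which
\[
k^2\Phi^0(x_k)\to0,\qquad w_k-x_k\to0,\qquad x_k\rightharpoonup\bar x\in\Sol .
\]
By \eqref{energy}, $\E_k(\bar x)$ decreases to a limit $E$, and $\norm{x_k-\bar x}^2\to E$ along $K$.

Let $u_k:=2\bar x-x_k\in\B_{6\rho}$. By \eqref{H}, $k^2\Phi^0(u_k)\to0$ along $K$. Fix $j$, and sum \eqref{energy} from $j$ to $k-1$ with the single point $u=u_k$:
\[
\norm{w_k-u_k}^2\le\E_j(\bar x)+2\spr{w_j-\bar x,x_k-\bar x}+\norm{x_k-\bar x}^2+2\omega k^2\Phi^0(u_k).
\]
Letting $k\to\infty$ in $K$ gives $4E\le\E_j(\bar x)+E$. Letting $j\to\infty$ gives $E=0$. Thus $w_k\to\bar x$, and $x_k\to\bar x$ along $K$. For $k>j\in K$, the point $x_k$ is a convex combination of $x_j,w_{j+1},\dots,w_k$. So the whole sequence $x_k$ converges to $\bar x$.
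\end{proof}

Because of the momentum, the exact iteration may pass through a solution and move on, and a noisy run may stop there. We therefore put
\begin{equation}\label{S0}
\Sol_0:=\{\bar x\}\cup\big(\Sol\cap\{x_k^0:k\ge0\}\big).
\end{equation}
This is a compact subset of $\Sol$. It equals $\{\bar x\}$ if the solution is unique, or if no exact iterate solves \eqref{eq}.

\begin{lemma}\label{stab}
Let Assumption~\ref{A1} and \eqref{H} hold, and let \eqref{main} hold with $\eps=\delta$. If a stopping rule satisfies $k_*\delta\to0$ and $F(\xs)\to y$, then $\dist(\xs,\Sol_0)\to0$.
\end{lemma}

\begin{proof}
It suffices to treat sequences $\delta\to0$ along which $k_*$ is constant or tends to infinity. If $k_*=k$ is constant, then $\xs\to x_k^0$ and $F(x_k^0)=y$. If $k_*\to\infty$, then \eqref{main} gives $\limsup\norm{\xs-\bar x}\le C_0M_l^0(\bar x)$ for every $l$, and Lemma~\ref{exact} applies.
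\end{proof}

\begin{theorem}\label{thmpoly}
Let Assumption~\ref{A1} hold and let $F$ be a polynomial. With $k_*$ from Definition~\ref{rule} and any $\tau>1$, we have $\dist(\xs,\Sol_0)\to0$ as $\delta\to0$. If $\tau$ exceeds the constant $C_0$ of \eqref{main} for $m=\infty$, then the plain discrepancy principle \eqref{dp} terminates for small $\delta$, with $k_*=o(\delta^{-1})$, and the same conclusion holds for it.
\end{theorem}

\begin{proof}
Let $d$ be the degree of $F$. For $u\in\Sol$ and $x\in\B_{2\rho}$, the function $\varphi(s)=\Phi^0(u+s(x-u))$ is a polynomial of degree at most $2d$. It is convex on $[0,1]$, with $\varphi(0)=\varphi'(0)=0$, and it vanishes identically if $\varphi(1)=0$. The polynomials with these properties and $\varphi(1)=1$ form a compact set, since they are bounded by $1$ on $[0,1]$. On this set $\varphi(-1)$ is bounded. Also $\varphi'(1)-1$ is positive, as $\varphi$ is not affine, and is therefore bounded away from zero. Since $D(u,x)=\varphi'(1)-\varphi(1)$, this proves \eqref{H}. The first claim now follows from Theorem~\ref{thm1}, Proposition~\ref{propmain} with $m=\infty$, and Lemma~\ref{stab}.

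Let $\tau>C_0$ and $0<\gamma\le c_0$. Choose $l$ with $C_0M_l^0(\bar x)<(\tau-C_0)\gamma$. For small $\delta$, estimate \eqref{main} shows that the residual at $k=\lfloor\gamma/\delta\rfloor$ is at most $\tau\delta$. As $\gamma$ is arbitrary, $k_*\delta\to0$, and Lemma~\ref{stab} applies again.
\end{proof}

\section{Convergence Analysis II}

We now turn to the setting of the second main theorem of \cite{HR}.

\begin{assumption}\label{A2}
Assumption~\ref{A1} holds with $m=1$. In addition, there is $\bd>0$ such that, for every $\yd$ with $\norm{y-\yd}\le\bd$, the functional $\Pd$ is convex on $\B_{6\rho}$ and has an $L$-Lipschitz gradient there.
\end{assumption}

The convexity requirement is that of \cite[Assumption~3.1]{HR}, in the relaxed form given in the remark after \cite[Theorem~3.2]{HR}. It concerns all admissible data, and we will use every direction of the noise. From now on, $\delta\le\bd$. The main observation is that this requirement forces a tangential cone condition with a quadratic right-hand side.

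\begin{lemma}\label{lemcone}
Under Assumption~\ref{A2}, all $u,z\in\B_{6\rho}$ satisfy
\begin{equation}\label{cone}
\big(\bd-\norm{f(z)}\big)\norm{T(u,z)}\le\tfrac12\norm{F(u)-F(z)}^2 .
\end{equation}
In particular,
\begin{equation}\label{lin}
\norm{f(x)-F'(u)(x-u)}\le\frac{\norm{f(x)}^2}{2\bd},\qquad u\in\Sol,\ x\in\B_{6\rho}.
\end{equation}
Moreover, \eqref{H} holds.
\end{lemma}

\begin{proof}
For $\norm v\le\bd$, the gradient inequality for the convex functional $\frac12\norm{f-v}^2$ reads
\[
\tfrac12\norm{F(u)-F(z)}^2+\spr{f(z)-v,T(u,z)}\ge0 .
\]
Taking $v$ of norm $\bd$ in the direction of $T(u,z)$ gives \eqref{cone}, and hence \eqref{lin}.

Let $u\in\Sol$, $x\in\B_{2\rho}$ and $r:=\norm{f(x)}\le\bd/4$. Then
\[
D(u,x)=\tfrac12r^2+\spr{f(x),T(u,x)}\ge\tfrac12r^2\Big(1-\frac r{\bd-r}\Big)\ge\tfrac23\Phi^0(x).
\]
By \eqref{lin}, $\norm{F'(u)(x-u)}\le\frac98r$. Using \eqref{lin} again, we find that $\psi(s)=\norm{f(u-s(x-u))}$ satisfies
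\[
\psi(s)-\psi(s)^2/(2\bd)\le\tfrac98r<\bd/2,\qquad0\le s\le1 .
\]
So $\psi$ never equals $\bd$. As $\psi(0)=0$, it stays below $\bd$, and then $\psi(1)\le\frac94r$. This proves \eqref{H}.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumption~\ref{A2} hold and let $\tau>1$. Then the discrepancy principle \eqref{dp} terminates, and
\[
k_*=o(\delta^{-1}),\qquad\dist(\xs,\Sol_0)\to0\qquad\text{as }\delta\to0,
\]
where $\Sol_0$ is the compact set of solutions \eqref{S0}. In particular, along any sequence $\delta\to0$, a subsequence of $\xs$ converges in norm to a solution. If the solution is unique, or if no exact iterate solves \eqref{eq}, then $\xs\to\bar x=\lim_kx_k^0$ in norm.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lemenergy} now applies directly to $\Pd$. Thus \eqref{step} and \eqref{energy} hold without the terms containing $D$, $T$ and $R_k$. For $u\in\Sol$ this gives
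\begin{equation}\label{growth}
\E_k^\delta(u)\le\E_l^\delta(u)+\omega k^2\delta^2,\qquad l\le k,
\end{equation}
and hence, by \eqref{comb}, estimate \eqref{main} with $\eps=\delta$.

For $k<k_*$ we have $\Pd(x_k)-\Pd(u)\ge(1-\tau^{-2})\Pd(x_k)\ge0$. Subtracting $2\omega t_k^2\Pd(u)$ in the second inequality of \eqref{energy} therefore shows that
\[
2\omega t_k(t_k-1)\big(\Pd(x_k)-\Pd(u)\big)+\norm{w_k-u}^2
\]
is non-increasing on $0\le k<k_*$. Consequently,
\begin{equation}\label{decay}
k\tau\delta\le k\norm{F(x_k)-\yd}\le C\,\E_l^\delta(u)^{1/2},\qquad l\le k<k_* .
\end{equation}
So $k_*$ is finite, and $\limsup_{\delta\to0}k_*\delta\le C\,\E_l^0(\bar x)^{1/2}$ for every $l$. By Lemmas~\ref{lemcone} and~\ref{exact}, the right side tends to zero as $l\to\infty$. Lemma~\ref{stab} completes the proof.
\end{proof}

\section{Nonlinearity Conditions and Convergence Rates}

For twice differentiable $F$, inequality \eqref{cone} implies $\norm{F''(x)(h,h)}\le C\norm{F'(x)h}^2$ near $\Sol$. This is the finite curvature condition that Chavent and Kunisch \cite{CK} impose on weakly nonlinear problems. We show next that \eqref{cone} also yields range invariance, without using second derivatives. Recall that $A=F'(\xD)$. By \eqref{lin},
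\begin{equation}\label{equiv}
\tfrac12\norm{f(x)}\le\norm{A(x-\xD)}\le\tfrac32\norm{f(x)}\qquad\text{if }x\in\B_{6\rho},\ \norm{f(x)}\le\bd .
\end{equation}

\begin{lemma}\label{range}
Let Assumption~\ref{A2} hold, $z\in\B_{2\rho}$ and $\norm{f(z)}\le\frac34\bd$. Then $F'(z)=(I+Q_z)A$ for a linear operator $Q_z$ on $\Y$ with $\norm{Q_z}\le C\norm{f(z)}$.
\end{lemma}

\begin{proof}
Let $d=z-\xD$, $x(s)=\xD+sd$, $A_s=F'(x(s))$ and $\kappa=2/\bd$. By convexity, $\norm{f(x(s))}\le\frac34\bd$ on $[0,1]$. So \eqref{cone} gives
\[
\norm{T(u,x(s))}\le\kappa\norm{F(u)-F(x(s))}^2,\qquad u\in\B_{6\rho}.
\]
Taking $u=\xD$ and using \eqref{equiv}, we get $s\norm{A_sd}\le\frac52\norm{f(x(s))}\le5s\norm{Ad}$. Hence $\norm{A_sd}\le8\norm{f(z)}$.

Fix $h\in\X$ and $s<1$. For small $\eta>0$ and $u=x(s+\eta)+\eta h$,
\[
\eta(A_{s+\eta}-A_s)h=T(u,x(s))-T(u,x(s+\eta))-T(x(s+\eta),x(s)).
\]
Dividing by $\eta^2$, we obtain
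\begin{align*}
\limsup_{\eta\downarrow0}\frac{\norm{(A_{s+\eta}-A_s)h}}\eta
&\le\kappa\big(\norm{A_s(d+h)}^2+\norm{A_sh}^2+\norm{A_sd}^2\big)\\
&\le3\kappa\big(\norm{A_sd}^2+\norm{A_sh}^2\big).
\end{align*}
Replace $h$ by $\gamma h$, divide by $\gamma$, and take the infimum over $\gamma>0$. The right side becomes $6\kappa\norm{A_sd}\norm{A_sh}$.

Thus the continuous function $\chi(s)=\norm{(A_s-A)h}$ has upper right Dini derivative at most $48\kappa\norm{f(z)}(\norm{Ah}+\chi(s))$. By Gronwall's lemma,
\[
\norm{(F'(z)-A)h}\le\big(e^{48\kappa\norm{f(z)}}-1\big)\norm{Ah}\le C\norm{f(z)}\norm{Ah}.
\]
Define $Q_zAh:=(F'(z)-A)h$. Extend $Q_z$ by continuity to the closure of $\mathcal R(A)$, and by zero to its orthogonal complement.
\end{proof}

As in \cite{HNS}, we can now regard the iteration as a perturbed linear one. Consider the recursion
\begin{equation}\label{rec}
u_{k+1}=(1-\lambda)\big(u_k+\beta_k(u_k-u_{k-1})\big).
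\end{equation}
Let $r_k(\lambda)$ be its solution with $u_{-1}=u_0=1$. For $j\ge0$, let $p_{k,j}(\lambda)$, $k\ge j$, be its solution with $u_j=0$ and $u_{j+1}=1$. By superposition, and since $\beta_1=0$,
\begin{equation}\label{ident}
\lambda\sum_{j<k}p_{k,j}=1-r_k,\qquad r_k=(1-\lambda)p_{k,0}\quad(k\ge1).
\end{equation}
Kindermann \cite{Kin21} estimated $r_k$ by means of Gegenbauer polynomials. In the nonlinear case we also need the response $p_{k,j}$ to a perturbation at an arbitrary step $j$.

\begin{lemma}\label{green}
Let $\alpha\ge3$, $0<\lambda<1$, $s=\sqrt\lambda$, $0\le j<k$ and $J=j+1$. Then $|r_k(\lambda)|\le1$, and
\begin{equation}\label{G}
|p_{k,j}(\lambda)|\le C\,J\,(1+Js)^{a-1}(ks)^{-a}e^{-\lambda(k-j)/2},\qquad0\le a\le\alpha/2,
\end{equation}
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
For a solution of \eqref{rec}, define
\[
Z_k=su_k+i\sqrt{1-\lambda}\,(u_k-u_{k-1}),\qquad\zeta=\sqrt{1-\lambda}-is,\qquad\gamma_k=\tfrac{1-\beta_k}2=\tfrac\alpha{2(k+\alpha-1)} .
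\]
Comparing real and imaginary parts shows that
\begin{equation}\label{Z}
Z_{k+1}=\sqrt{1-\lambda}\;\zeta\,\big((1-\gamma_k)Z_k+\gamma_k\overline{Z_k}\big).
\end{equation}
Since $|\zeta|=1$ and $0<\gamma_k<1$, the modulus $|Z_k|$ is non-increasing. For $u_k=r_k$ we have $Z_0=s$, and so $|r_k|\le1$.

Now let $u_k=p_{k,j}$, so that $|Z_J|=1$. Recursion \eqref{rec} is the unprojected method for $\lambda u^2/2$ on $\R$ with step size $1$, and the proof of \eqref{energy} does not use the initial values. Hence, for $k\ge J$,
\[
\lambda t_k(t_k-1)u_k^2+\big(u_k+\tfrac{k-1}{\alpha-1}(u_k-u_{k-1})\big)^2
\]
is non-increasing and at most $CJ^2$. By \eqref{comb}, $|u_k|\le CJ$ and $|u_k-u_{k-1}|\le CJ/k$.

Put $l=\max\{J,\lceil\alpha/s\rceil\}$. If $k<l$, then $ks\le\alpha$, and \eqref{G} follows from $|u_k|\le CJ$. The bounds just obtained also give
\begin{equation}\label{Zl}
|Z_l|\le\min\{1,CJs\}\le CJs/(1+Js).
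\end{equation}
For $k\ge l$, set $W_k=Z_k+b\gamma_k\overline{Z_k}$ with $b=i\zeta/(2s)$. Since $|b|\gamma_k\le1/4$, the moduli $|W_k|$ and $|Z_k|$ are comparable. We have $\zeta+b(\bar\zeta-\zeta)=0$ and $\gamma_{k+1}-\gamma_k=O(k^{-2})$. Inserting \eqref{Z} therefore gives
\[
\big|W_{k+1}-\sqrt{1-\lambda}\,\zeta(1-\gamma_k)W_k\big|\le\sqrt{1-\lambda}\,\frac C{sk^2}|W_k| .
\]
It follows that $|W_{k+1}|\le\exp\big(-\frac\lambda2-\frac\alpha{2k}+\frac C{sk^2}\big)|W_k|$. Multiplying these estimates and using $sl\ge\alpha$, we get
\[
s|u_k|\le|Z_k|\le C(l/k)^ae^{-\lambda(k-l)/2}|Z_l| .
\]
Together with \eqref{Zl}, $ls\le C(1+Js)$ and $\lambda(l-j)\le\alpha+1$, this proves \eqref{G}.
\end{proof}

\begin{proposition}\label{proprep}
Let Assumption~\ref{A2} hold, let $\norm{F(x_0)-y}\le\bd/2$, and let $k_*$ be given by \eqref{dp}. Then $\omega\norm A^2<1$. For small $\delta$ and $k\le k_*$, both $\norm{f(x_k)}$ and $\norm{f(z_k)}$ are at most $\frac34\bd$, and $e_k:=x_k-\xD$ satisfies
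\begin{equation}\label{rep}
e_k=r_k(\omega A^*A)e_0+\omega A^*\sum_{j<k}p_{k,j}(\omega AA^*)(\xi-q_j),
\end{equation}
where $\norm{q_j}\le C\norm{f(z_j)}(\norm{f(z_j)}+\delta)$.
\end{proposition}

\begin{proof}
By \eqref{strict}, \eqref{growth} and $k_*\delta\to0$, we have $\E_k^\delta(\xD)<\rho^2$ for $1\le k\le k_*$ and small $\delta$. By \eqref{comb}, the points $x_k$ and $z_k$ are interior to $\B_{2\rho}$. So the projection is inactive.

For $x\in\B_{2\rho}$, the point $x-\nabla\Phi^0(x)/L$ lies in $\B_{6\rho}$. The quadratic upper bound for $\Phi^0\ge0$ at this point gives $\norm{\nabla\Phi^0(x)}\le\sqrt L\norm{f(x)}$. The same upper bound then gives
\[
\norm{f(z)}\le\norm{f(x)}+\sqrt L\norm{z-x},\qquad z\in\B_{6\rho}.
\]
Taking $x=\xD$ shows that $\norm A^2\le L<1/\omega$.

Estimate \eqref{step} holds without remainders, and with $u=x_k$ it shows that $\norm{F(x_k)-\yd}^2+\omega^{-1}\norm{x_k-x_{k-1}}^2$ is non-increasing. Hence $\norm{f(x_k)}$ and $\norm{f(z_k)}$ are at most $\delta+\sqrt2(\bd/2+\delta)$, which is below $\frac34\bd$ for small $\delta$.

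Lemma~\ref{range} now gives $\nabla\Pd(z_j)=A^*(A(z_j-\xD)-\xi+q_j)$ with
\[
q_j=T(z_j,\xD)+Q_{z_j}^*(f(z_j)-\xi).
\]
The bound on $q_j$ follows from \eqref{lin} and Lemma~\ref{range}. Finally,
\[
e_{j+1}=(I-\omega A^*A)\big(e_j+\beta_j(e_j-e_{j-1})\big)+\omega A^*(\xi-q_j),
\]
and superposition yields \eqref{rep}.
\end{proof}

The perturbations $q_j$ are quadratic in the residual. We can therefore improve the decay \eqref{decay} by feeding it into \eqref{rep}, which leads to the rates.

\begin{theorem}\label{thm3}
Let Assumption~\ref{A2} hold, let $\norm{F(x_0)-y}\le\bd/2$, and let $k_*$ be given by \eqref{dp} with any $\tau>1$. Then $\xs\to\xD$ in norm as $\delta\to0$. If \eqref{source} holds, then
\[
k_*=O(\delta^{-1/\sigma}),\qquad\norm{\xs-\xD}=O(\delta^{1-1/\sigma}),\qquad\sigma:=\min\big\{2\mu+1,\ \mu+\tfrac12+\tfrac\alpha4\big\}.
\]
In particular, for $\alpha\ge4\mu+2$,
\[
k_*=O\big(\delta^{-\frac1{2\mu+1}}\big),\qquad\norm{\xs-\xD}=O\big(\delta^{\frac{2\mu}{2\mu+1}}\big).
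\]
\end{theorem}

\begin{proof}
\emph{The limit.} We claim that $\Sol=(\xD+\mathcal N(A))\cap\B_{2\rho}$. The inclusion ``$\subset$'' is immediate from \eqref{lin}. On the set on the right, \eqref{lin} gives $\norm f\le\norm f^2/(2\bd)$. This set is connected and contains $\xD$, so $f$ vanishes on it.

As $\xD$ is interior to $\B_{2\rho}$, it follows that $e_0\perp\mathcal N(A)$. By \eqref{rep}, also $e_{k_*}\perp\mathcal N(A)$. Hence $\norm{e_{k_*}}=\dist(\xs,\Sol)$, which tends to zero by Theorem~\ref{thm2}.

\emph{The stopping index.} We use $\sup_{s>0}s^be^{-ns^2/2}\le Cn^{-b/2}$ for $b\ge0$. Estimate \eqref{G} with $j=0$ and the exponent $\min\{2\mu+1,\alpha/2\}$ gives
\begin{equation}\label{G1}
\lambda^{\mu+1/2}|r_k(\lambda)|\le Ck^{-\sigma}.
\end{equation}
From now on let $a:=\min\{2,\alpha/2\}\in[\frac32,2]$, and note that $1<\sigma\le1+a/2\le2$. With this exponent, \eqref{G} gives
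\begin{equation}\label{G2}
\lambda|p_{k,j}(\lambda)|\le Ck^{-a}\big(J(k-j)^{a/2-1}+J^a(k-j)^{-1/2}\big),\qquad J=j+1 .
\end{equation}
Suppose that, for some $\nu\ge1$,
\begin{equation}\label{boot}
\norm{F(x_k)-\yd}\le C(k+1)^{-\nu}\qquad\text{for all }k<k_* .
\end{equation}
For $k<k_*$ we have $\delta<\norm{F(x_k)-\yd}/\tau$, so $\delta$ and $\norm{f(x_k)}$ obey a bound of the same form. So does $\norm{f(z_k)}$, by \eqref{equiv} and $z_k-\xD=e_k+\beta_k(e_k-e_{k-1})$. Thus
\begin{equation}\label{qj}
\norm{q_j}\le C(j+1)^{-2\nu},\qquad j<k_* .
\end{equation}
By \eqref{rep} and \eqref{ident},
\[
Ae_k-\xi=Ar_k(\omega A^*A)e_0-r_k(\omega AA^*)\xi-\sum_{j<k}\omega AA^*p_{k,j}(\omega AA^*)q_j .
\]
The second term has norm at most $\delta$. Using \eqref{lin}, \eqref{source} and \eqref{G1}--\eqref{qj}, we get for $1\le k<k_*$
\begin{equation}\label{improve}
\begin{split}
(1-\tau^{-1})\norm{F(x_k)-\yd}\le C\Big(&k^{-\sigma}+k^{-2\nu}+k^{-1-a/2}\sum_{J=1}^kJ^{1-2\nu}\\
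&+k^{-a-1/2}\sum_{J=1}^kJ^{a-2\nu}\Big).
\end{split}
\end{equation}
Here we used
\[
\sum_{J=1}^kJ^{-b}(k+1-J)^{-\gamma}\le Ck^{-\gamma}\sum_{J=1}^kJ^{-b},\qquad b\ge0,\quad0\le\gamma<1,
\]
which follows from Chebyshev's inequality for oppositely ordered sequences.

By \eqref{decay}, hypothesis \eqref{boot} holds with $\nu=1$. The right side of \eqref{improve} is then at most $C(k^{-\sigma}+k^{-3/2})$, so \eqref{boot} holds with $\nu=\min\{\sigma,\frac32\}$. If $\sigma>\frac32$, we apply \eqref{improve} once more, with $\nu=\frac32$. Since $a>1$, its right side is at most
\[
C\big(k^{-\sigma}+k^{-1-a/2}+k^{-a-1/2}\ln(k+1)\big)\le Ck^{-\sigma}.
\]
In either case \eqref{boot} and \eqref{qj} hold with $\nu=\sigma$. Taking $k=k_*-1$ gives $\tau\delta\le Ck_*^{-\sigma}$.

\emph{The error.} Split $e_{k_*}=e'+e''$, where $e'':=\omega A^*\sum_{j<k_*}p_{k_*,j}(\omega AA^*)\xi$. Estimate \eqref{G} with exponent $0$ gives $|p_{k,j}(\lambda)|\le C\min\{j+1,\lambda^{-1/2}\}$. Hence
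\[
\norm{e''}\le Ck_*\delta\le C\delta^{1-1/\sigma},\qquad
\Big\|\sum_{j<k_*}p_{k_*,j}(\omega AA^*)q_j\Big\|\le C\sum_{J\ge1}J^{1-2\sigma}\le C .
\]
By \eqref{rep}, \eqref{source}, the polar decomposition of $A$ and $\mu\le1/2$, we can therefore write $e'=(A^*A)^\mu v$ with $\norm v\le C$. By \eqref{ident}, $\norm{Ae''}\le2\delta$. By \eqref{equiv} and \eqref{dp}, $\norm{Ae_{k_*}}\le\frac32(\tau+1)\delta$. So $\norm{Ae'}\le C\delta$, and the interpolation inequality gives
\[
\norm{e'}\le\norm v^{\frac1{2\mu+1}}\norm{Ae'}^{\frac{2\mu}{2\mu+1}}\le C\delta^{\frac{2\mu}{2\mu+1}} .
\]
Since $1-1/\sigma\le2\mu/(2\mu+1)$, the proof is complete.
\end{proof}

\begin{remark}
For $\mu\le1/2$, both regimes agree with the rates for linear operators in \cite[Theorem~5]{Kin21}, whose parameter $\beta$ equals $\alpha-1$. The exponent $2\mu/(2\mu+1)$ is optimal already for linear problems \cite{EHN}. The choice $\alpha=4$ attains it for all $\mu\le1/2$, and $\alpha=3$ attains it for $\mu\le1/4$.
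\end{remark}

\section{Example Problems}

We first apply the results to the two model problems of \cite[Section~5]{HR}, and then show in what sense they are sharp.

\subsection{Diagonal and Auto-Convolution Operators}

\begin{example}
On $\ell^2$, let $F(x)_n=x_n^2/n$ for $n\le n_0$ and $F(x)_n=x_n/n$ for $n>n_0$. Suppose that $\xD_n\ne0$ for $n\le n_0$. The Hessian of $\Pd$ is diagonal, with entries $4x_n^2/n^2+2(x_n^2/n-\yd_n)/n$ for $n\le n_0$ and $1/n^2$ otherwise. These are positive near $(\xD,y)$. So Theorems~\ref{thm2} and~\ref{thm3} apply to all $x_0$ close enough to $\xD$.
\end{example}

\begin{example}
Let $F(x)=x*x$ be the periodic auto-convolution on $L^2(0,1)$, and let $\xD$ be a trigonometric polynomial. In complex Fourier coefficients,
\[
\Phi^0(x)=\tfrac12\sum_{n\in\mathbb Z}\big|\hat x_n^2-(\hat x^\dagger_n)^2\big|^2 .
\]
The terms with $\hat x_n^\dagger=0$ are convex. Each of the finitely many others has a positive definite Hessian at $\hat x_n^\dagger$. So $\Phi^0$ is convex near $\xD$, and Theorem~\ref{thmpoly} gives convergence in the norm of $L^2(0,1)$ for $x_0$ close to $\xD$.

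Assumption~\ref{A2} fails here, so the case $\bd>0$ of \cite[Proposition~5.2]{HR} cannot hold for all data. Indeed, let $h\ne0$ be a real Fourier mode whose frequency does not occur in $\xD$. Then $Ah=0$ and $f(\xD+sh)=s^2\,h*h\ne0$, which contradicts \eqref{lin} for small $s\ne0$.
\end{example}

\subsection{Sharpness of the Residual Bound}

No stopping rule improves the order in Theorem~\ref{thm1}, even if $\Phi^0$ is quadratic.

\begin{proposition}\label{sharp}
Let $m\ge1$ be an integer and let $0<\eta(\delta)\to0$ as $\delta\to0$. There are a problem satisfying Assumption~\ref{A1}, noise levels $\delta_n\to0$ and data $y^{\delta_n}$ such that, for all admissible $\alpha$ and $\omega$,
\[
\inf_k\norm{F(x_k^{\delta_n})-y}\ge\eta(\delta_n)\,\delta_n^{m/(m+1)},\qquad\inf_k\norm{F(x_k^{\delta_n})-y^{\delta_n}}\ge n\delta_n .
\]
In particular, \eqref{dp} does not terminate once $n>\tau$.
\end{proposition}

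\begin{proof}
Put $a_n=N_n^{-m}/n$ and $\delta_n=a_n/N_n$, where $N_n\ge n^2$ is so large that $\eta(\delta_n)\le n^{-2}$. Let $\X=\ell^2(\R)$, and let $\Y=\ell^2(\mathbb C)$, regarded as a real space. Set
\[
F(x)_n=a_nx_ne^{iN_n(x_n-1/n)},\qquad y=0,\qquad x_0=(1/n)_{n\ge1},\qquad\rho=\norm{x_0}.
\]
The derivatives of the $n$-th component up to order $m$ are bounded by $(|x_n|+m)/n$. So the finite truncations of $F$ converge uniformly on bounded sets, together with their derivatives up to order $m$. Since $\Phi^0(x)=\frac12\sum a_n^2x_n^2$, Assumption~\ref{A1} holds with $L=1$.

Let $y^{\delta_n}$ have $n$-th component $i\delta_n$ and all other components zero. At any point with $x_n=1/n$, the $n$-th component of $\nabla\Phi^{\delta_n}$ is
\[
\operatorname{Re}\big[a_n(1-iN_n/n)(a_n/n-i\delta_n)\big]=a_n(a_n-N_n\delta_n)/n=0 .
\]
The projection $P$ rescales $x-x_0$. Hence the $n$-th component of every iterate equals $1/n$, and both residuals are at least $a_n/n$. Finally, $a_n/n\ge n^{-2}\delta_n^{m/(m+1)}$ and $a_n/n\ge n\delta_n$.
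\end{proof}

\subsection{Further Examples}

The last two examples concern the hypotheses of Theorem~\ref{thm3}. Both use $\yd=y=0$, which is admissible for every $\delta$. The projection is then inactive, by Lemma~\ref{exact}.

\begin{example}\label{saturation}
In contrast to the linear case, the rates saturate at $\mu=1/2$ for every $\alpha\ge4$. On $\X=\Y=\R\times\ell^2$, let
\[
F(s,v)=\big(s,\ (2^{-n}v_n+s^2/n)_{n\ge1}\big),\qquad x_0=(\rho,0),\qquad\xD=0 .
\]
Take $\bd=1/8$, and take $\rho$ so small that $\norm F\le1/16$ on $\B_{6\rho}$. For $\norm{\tilde y}\le\bd$, the second derivative of $\frac12\norm{F-\tilde y}^2$ in a direction $(h,h')$ is at least $(1-4\norm{F(x)-\tilde y})h^2\ge0$. So Theorem~\ref{thm3} applies, and $\omega<1$. As $x_0$ is an eigenvector of $A^*A$ with eigenvalue $1$, it satisfies source conditions of every index. In particular, $k_*\le C\delta^{-1/2}$.

We claim that $p_{k,j}(\lambda)\ge1/2$ if $j<k$ and $0\le\lambda k^2\le1/2$. Let $u_i=p_{i,j}(\lambda)$ and $U=\max_{j<i\le k}u_i\ge1$. By \eqref{rec}, $u_{i+1}-u_i\ge\min\{u_i-u_{i-1},0\}-\lambda U$ for $j<i<k$. So all increments are at least $-k\lambda U$, and $u_k\ge U-k^2\lambda U\ge1/2$.

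Let $s_j$ be the first component of $z_j$. The component $v_n$ of $x_k$ equals
\[
-\frac{\omega2^{-n}}n\sum_{j<k}p_{k,j}(\omega4^{-n})s_j^2 .
\]
Choose $n$ with $2k\le2^n<4k$. All summands are then nonnegative, and the one with $j=0$ gives $\norm{x_k}\ge\omega\rho^2/(8k\log_2(4k))$. Hence $\norm{\xs-\xD}\ge c\sqrt\delta/\ln(1/\delta)$ for some $c>0$ and all small $\delta$.
\end{example}

\begin{example}
Without a bound on the initial residual, the limit need not be $\xD$. Let $F:\R^2\to\R$ be given by $F(s,v)=s+\max\{s+v/24-1/2,0\}^3$, with $x_0=(1,0)$ and $\rho=1$. The function $F$ is convex, and $F>1/4$ at all points of $\B_6$ where the cubic term is nonzero. So Assumption~\ref{A2} holds with $\bd=1/4$, and $\xD=0$. On $\B_6$ we have $\partial_v\Phi^0\ge0$, with strict inequality at $x_0$. The second component of the iterates is therefore negative after the first step and never increases.
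\end{example}

\end{document}
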